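# Sharp Resolution Thresholds for Asymptotic Normality of Robust Spline Estimators for Imaging Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bivariate penalized spline M-estimator of Long, Cao, Kepplinger and Wang for $n$ independent images with unrestricted dependence inside each image. We assume a convex loss with bounded score, a locally linear expected score, quasi-uniform pixels and triangles on a fixed polygon, and $C^r$ splines with $r\ge1$ and degree at least $3r+2$. Let $m$ be the number of pixels in a smoothing window, and let $\gamma\in[1/2,1]$ be the mean-square Hölder exponent of the score. Suppose that the score covariance has eigenvalues bounded below, the bias is negligible, and there are $e^{o(n)}$ triangles. Then the estimator is asymptotically normal whenever $m=o(n^\gamma)$. For each $\gamma$ we give a loss for which this condition is necessary if normality is to hold under all admissible error laws. In particular, the threshold is $m=o(n)$ for the Huber loss and $m=o(\sqrt n)$ for the absolute loss. We also remove the inverse mesh size from the known $L_2$ error bound. When the conditions hold with logarithmic margins and the slope of the score is suitably estimated, we prove that the weighted bootstrap corridor has asymptotically exact coverage.

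*Key words and phrases:* Bahadur representation; Berry–Esseen bound; Penalized splines; Robust inference; Simultaneous confidence corridors; Triangulation.

## 1. Introduction

A modern biomedical imaging study records thousands of pixels on each of a few hundred subjects. The images occupy irregular domains, their pixels are dependent, and artifacts produce gross errors. A useful theory of robust inference should therefore allow many more pixels than subjects and assume little about the dependence within an image.

Functional data analysis treats each image as a discretely observed random function. Cai and Yuan (2011) found the optimal $L_2$ rates for mean curves, and Kalogridis and Van Aelst (2023) attained them with M-type smoothing splines. Kalogridis (2025) treated univariate penalized splines under polynomial restrictions on the number of knots. Kalogridis, Nagy and Cavazzutti (2026) obtained sharp $L_2$ rates, including the parametric rate, for robust thin-plate splines on multidimensional domains. For least squares, Berger, Hermann and Holzmann (2023) derived optimal supremum-norm rates, and Wang et al. (2020) constructed simultaneous confidence corridors (SCCs) over triangulations.

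Distribution theory for robust smoothers is less complete. For independent observations, Cattaneo, Feng and Shigida (2024) obtain uniform inference for M-estimators with $K$ local basis functions when $K^3/n\to0$, up to logarithms. Liu, Li and Morris (2020) interpolate pointwise quantile fits and obtain a root-$n$ Gaussian limit under a condition on the zero crossings of the error curves.

The closest work is Long et al. (2025), who introduced the M-estimator based on bivariate penalized splines over triangulation (M-BPST). For $n$ images, $N$ pixels and mesh size $|\triangle|$, they state the $L_2$ rate $|\triangle|^{-1}n^{-1/2}+|\triangle|^{d+1}$ and pointwise asymptotic normality. Their condition $|\triangle|\gg\max(n^{-1/6},Nn^{-1/2})$ forces $N=o(\sqrt n)$. They also propose a bootstrap SCC, without a coverage theorem.

This paper makes three contributions for the same estimator, under the assumptions of Section 3.

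First, we determine how many pixels a smoothing window may contain. With nondegenerate score covariance, negligible bias and $e^{o(n)}$ triangles, normality holds under all admissible error laws exactly when this number is $o(n)$ for the Huber loss, and exactly when it is $o(\sqrt n)$ for the absolute loss. Every intermediate exponent is the threshold of some loss. We know of no earlier necessary and sufficient condition of this kind for robust functional smoothers.

Second, we reduce the stochastic $L_2$ error to at most order $n^{-1/2}$. The bound is nonasymptotic, has a supremum-norm version, allows exponentially many triangles, and tolerates a small local fraction of adversarial outliers.

Third, we prove that the bootstrap SCC is valid up to the same threshold, apart from logarithmic factors, given undersmoothing and a suitable estimator of the slope of the score.

Section 2 describes the estimator, Section 3 gives the error bounds and thresholds, and Section 4 treats the SCC. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows it.

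## 2. Models and Estimation Methods

Let $\Omega\subset\mathbb R^2$ be the closure of a fixed bounded, connected Lipschitz polygon. At pixels $z_1,\dots,z_N\in\Omega$ we observe
$$Y_{ij}=\mu(z_j)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N.$$
The vectors $(e_{i1},\dots,e_{iN})$ are independent over $i$. Their laws, the pixels and the deterministic tuning parameters may change with $n$.

### 2.1. Bivariate Penalized Spline Over Triangulation

Let $\triangle$ be a triangulation of $\Omega$ with $M$ triangles and longest edge $|\triangle|$. Write $\mathbb S=\mathbb S_d^r(\triangle)$ for the $C^r$ functions that are polynomials of degree at most $d$ on each triangle. Roughness is measured by $\int_\Omega|\nabla^2g|^2$, where $|\nabla^2g|$ is the Frobenius norm of the Hessian.

### 2.2. The Smoothed M-Estimator and Its Window

For a loss $\rho$ and $\lambda\ge0$, the M-BPST estimator $\widehat\mu$ is any measurable minimizer over $g\in\mathbb S$ of
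$$\frac1{nN}\sum_{i=1}^n\sum_{j=1}^N\rho\{Y_{ij}-g(z_j)\}+\frac\lambda2\int_\Omega|\nabla^2g|^2.\tag{2.1}$$
The penalty parameter of Long et al. (2025) is $h=nN\lambda$. Define
$$b=\max(|\triangle|,\lambda^{1/4}),\qquad m=Nb^2,\qquad \ell=2+\log M.$$
Lemma S1 shows that $b$ is the effective bandwidth. Thus $m$ is, up to constants, the number of pixels in a smoothing window.

## 3. Asymptotic Properties of the Estimator

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for norms on $\Omega$, and $|g|_{k,\infty,T}$ for the largest supremum norm on $T$ of the derivatives of order $k$. For a random variable, $\|X\|_{(p)}=(\mathbb E|X|^p)^{1/p}$. Positive constants $c,C$ may change between occurrences. They depend only on $\Omega$, $d$, $r$, the loss and the constants in the assumptions.

**(C1)** We have $r\ge1$ and $d\ge3r+2$. Every triangle contains a disk of radius $c|\triangle|$. The pixels are at least $cN^{-1/2}$ apart, and every point of $\Omega$ is within $CN^{-1/2}$ of a pixel.

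**(C2)** For an integer $2\le s\le d+1$, the norm of $\mu$ in $\mathcal W^{s,\infty}(\Omega)$ is at most $C$.

**(C3)** We have $b\le1$ and $m\ge C_0$, where $C_0$ is a sufficiently large constant determined by $\Omega$ and (C1).

**(C4)** The loss $\rho$ is convex, and its score $\psi$, a selection from the subdifferential, is bounded.

**(C5)** There are $\delta_j\in[c,C]$ with $|\mathbb E\psi(e_{ij}+t)-\delta_jt|\le Ct^2$ for all $i,j,t$. In particular, $\mathbb E\psi(e_{ij})=0$.

**(C6)** For some $\gamma\in[1/2,1]$, $\mathbb E\{\psi(e_{ij}+t)-\psi(e_{ij})\}^2\le C|t|^{2\gamma}$ for all $i,j,t$.

**(C7)** The covariance matrix $\mathbf K_i$ of $\{\psi(e_{ij})\}_{j=1}^N$ has all eigenvalues at least $c$.

Because $\psi$ is bounded, (C5) and (C6) need only be checked for small $t$. Assumptions (A4)–(A8) of Long et al. (2025) imply (C4)–(C7) with $\gamma=1/2$. Lipschitz scores, including Huber's, satisfy (C6) with $\gamma=1$.

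Assumption (C1) makes the pixel design explicit. Its degree condition is the usual one for full approximation order on general triangulations. It is narrower than the condition $d\ge3$ stated by those authors, but includes the choice $d=5$, $r=1$ of their application.

For $f,g\in\mathbb S$, put
$$\langle f,g\rangle=\frac1N\sum_j\delta_jf(z_j)g(z_j)+\lambda\int_\Omega\nabla^2f:\nabla^2g.$$
Let $G_z\in\mathbb S$ satisfy $\langle G_z,g\rangle=g(z)$ for all $g\in\mathbb S$, and set $w_j(z)=G_z(z_j)/N$. The bias and variance of the linearized estimator are
$$\beta(z)=\sum_j\delta_jw_j(z)\mu(z_j)-\mu(z),\qquad \Sigma_n(z)=\frac1{n^2}\sum_i w(z)^\top\mathbf K_iw(z).$$
This $\Sigma_n$ is the sandwich variance in (3.2) of Long et al. (2025). With $\kappa=\max_i\lambda_{\max}(\mathbf K_i)$, Lemma S1 gives
$$\|\beta\|_\infty\le C(|\triangle|^s+\lambda b^{-2}),\qquad \sigma_n^2:=\sup_z\Sigma_n(z)\le\frac Cn\min\Big(1,\frac\kappa m\Big).\tag{3.1}$$
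Under (C7) it also gives $\Sigma_n(z)\ge c/(nm)$.

In the first theorem only, an adversary who sees the data may replace entries by arbitrary values. Let $\epsilon_j$ be the fraction of images altered at pixel $j$. We assume that, for a deterministic $\epsilon\ge0$,
$$\sup_{z\in\Omega}\frac1m\sum_{j:|z_j-z|\le b}\epsilon_j\le\epsilon .$$

**Theorem 1.** *(Error bounds) Assume (C1)–(C6). There is $c>0$ such that, if $\ell/n+\|\beta\|_\infty+\epsilon\le c$, then an event $\mathcal G$ of probability at least $1-Ce^{-cn}$ satisfies, for all $p\ge2$,*
$$\sup_{z\in\Omega}\big\|\{\widehat\mu(z)-\mu(z)\}\mathbb I_{\mathcal G}\big\|_{(p)}\le C\Big(\sqrt p\,\sigma_n+\frac pn+\|\beta\|_\infty+\epsilon\Big).$$
*Moreover,*
$$\|\widehat\mu-\mu\|_2=O_p\big(\sigma_n+n^{-1}+|\triangle|^s+\lambda b^{-2}+\epsilon\big),$$
$$\|\widehat\mu-\mu\|_\infty=O_p\big(\sqrt\ell\,\sigma_n+\ell n^{-1}+|\triangle|^s+\lambda b^{-2}+\epsilon\big).$$

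**Remark 1.** The tuning conditions of Long et al. (2025) imply $b=|\triangle|$ for large $n$ and $\lambda b^{-2}=o(n^{-1/2})$. With $\epsilon=0$ and $s=d+1$, their rate therefore improves to $n^{-1/2}+|\triangle|^{d+1}$. More generally, take $\epsilon=0$, $|\triangle|\asymp\max(N^{-1/2},n^{-1/(2s)})$ subject to (C3), and $\lambda\le|\triangle|^{s+2}$. The $L_2$ rate is then $n^{-1/2}+N^{-s/2}$, the planar form of the common-design rate of Cai and Yuan (2011).

**Theorem 2.** *(Asymptotic normality) Assume (C1)–(C6), $\ell\le cn$ for a sufficiently small $c$, and $\|\beta\|_\infty\le Cn^{-1/2}$. If $\Delta=\{n^{1+\gamma}\Sigma_n(z)\}^{-1/2}\le1$, then*
$$\sup_t\left|\mathbb P\left\{\frac{\widehat\mu(z)-\mu(z)-\beta(z)}{\Sigma_n(z)^{1/2}}\le t\right\}-\Phi(t)\right|\le C\Delta\log(e/\Delta).$$
*Under (C7), $\Delta\le C(m/n^\gamma)^{1/2}$. If in addition $m=o(n^\gamma)$ and $\|\beta\|_\infty=o\{(nm)^{-1/2}\}$, then*
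$$\Sigma_n(z)^{-1/2}\{\widehat\mu(z)-\mu(z)\}\xrightarrow{d}N(0,1).\tag{3.2}$$

For the converse, let $\psi_1$ be the Huber score with any fixed constant $k>0$. For $1/2\le\gamma<1$, let
$$\psi_\gamma(x)=\operatorname{sign}(x)\min(|x|,1)^{\gamma-1/2}.$$
Thus $\psi_{1/2}$ is the score of the absolute loss.

**Theorem 3.** *(Sharp threshold) Fix $\gamma\in[1/2,1]$ and $z\in\Omega$, and take $\psi=\psi_\gamma$ and $\mu=0$. Consider any sequence of pixels, triangulations and penalties satisfying (C1), (C3) and $\ell=o(n)$. Then (3.2) holds for every sequence of error laws satisfying (C5)–(C7), with constants independent of $n$, if and only if*
$$N\max(|\triangle|^2,\lambda^{1/2})=o(n^\gamma).$$
*The counterexamples have identically distributed images and a fixed marginal error law, which is normal for $\gamma=1$ and uniform for $\gamma<1$.*

**Remark 2.** The threshold restricts the window and not the image. If $N\gg n^{1/s}$ and $\log N=o(n)$, then under (C1)–(C7) the choice $m\asymp1$, $\lambda\le|\triangle|^{s+2}$ gives (3.2). If $\Sigma_n(z)\ge c/n$, Theorem 2 needs no upper bound on $m$.

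The two failures in Theorem 3 have different causes. For the Huber loss, rare coherent images violate Lindeberg's condition. For $\gamma<1$, a remainder of the type studied by Bahadur (1966) and Kiefer (1967) becomes at least as large as the linear term. Chiang and Wu (2026) give a different failure of Gaussian approximation, caused by shared innovations in panel quantile regression.

**Remark 3.** Our bias condition cannot be replaced by the condition $|\triangle|\ll n^{-1/(2d+4)}$ in Theorem 2 of Long et al. (2025). Take the Huber loss, independent normal errors, $d=5$, $r=1$, $h=1$, $|\triangle|\asymp n^{-1/13}$, $N\asymp n^{1/4}$ and $\mu(x_1,x_2)=x_1^6$. Their stated conditions all hold.

On each triangle, $\widehat\mu-\mu$ is a polynomial of degree six with a sixth derivative equal to $-720$. By Markov's inequality for polynomials, $|\widehat\mu-\mu|\ge c|\triangle|^6$ on a fixed fraction of the triangle. Hence
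$$\int_\Omega\mathbb P\{|\widehat\mu(z)-\mu(z)|\ge cn^{-6/13}\}\,dz\ge c.$$
Since $\Sigma_n\le C/n$, dominated convergence shows that (3.2) cannot hold at every $z$.

## 4. Robust Simultaneous Confidence Corridors

We analyze Algorithm 1 of Long et al. (2025), with exact bootstrap quantiles. Let $\widehat e_{ij}=Y_{ij}-\widehat\mu(z_j)$. Define $\widehat w_j$ as $w_j$ with estimates $\widehat\delta_j$ in place of $\delta_j$, and set
$$\widehat\Sigma_n(z)=\frac1{n^2}\sum_i\Big\{\sum_j\widehat w_j(z)\psi(\widehat e_{ij})\Big\}^2.$$
Let $\widehat\mu^*$ minimize (2.1) after the loss of image $i$ is multiplied by $\iota_i$. The $\iota_i$ are independent $\mathrm{Exp}(1)$ variables, independent of the data. Let $\widehat c_n(\alpha)$ be the conditional $(1-\alpha)$ quantile of $\sup_z|\widehat\mu^*(z)-\widehat\mu(z)|/\widehat\Sigma_n(z)^{1/2}$. Write
$$\bar\ell=\log(nNM),\qquad \nu=n\inf_z\Sigma_n(z),\qquad \varepsilon_n=(\bar\ell/n)^{\gamma/2}.$$

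**Theorem 4.** *(Bootstrap validity) Assume (C1)–(C6) and*
$$\bar\ell^{\,7}=o(n^\gamma\nu),\qquad \|\beta\|_\infty^2=o\{\nu/(n\bar\ell)\},\qquad \max_j|\widehat\delta_j-\delta_j|=O_p(\varepsilon_n).$$
*Then, for every $\alpha\in(0,1)$,*
$$\mathbb P\big\{|\widehat\mu(z)-\mu(z)|\le\widehat c_n(\alpha)\widehat\Sigma_n(z)^{1/2}\text{ for all }z\in\Omega\big\}\to1-\alpha.$$
*Under the other assumptions, the condition on $\widehat\delta_j$ is satisfied by*
$$\widehat\delta_j=\frac1{2n\varepsilon_n}\sum_i\{\psi(\widehat e_{ij}+\varepsilon_n)-\psi(\widehat e_{ij}-\varepsilon_n)\}.\tag{4.1}$$
*For the Huber loss and uniformly bounded marginal error densities, it is also satisfied by the estimator $n^{-1}\sum_i\mathbb I(|\widehat e_{ij}|\le k)$ of Long et al. (2025).*

**Remark 4.** Under (C7), $\nu\ge c/m$. The first condition then follows from $m\bar\ell^{\,7}=o(n^\gamma)$, which is the threshold of Theorem 3 up to logarithms. No continuity or mixing of the error images is required.

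## 5. Conclusion and Discussions

For the M-BPST estimator, normality under unrestricted spatial dependence is governed by the number of pixels per window and the regularity of the score. Once the bias is negligible and the number of triangles is subexponential, the total number of pixels plays no further role.

Several questions remain open. The tuning parameters here are deterministic. Adversarial contamination is covered only by Theorem 1, and only below a small constant level. We do not claim that the logarithmic power in Theorem 4 is optimal, and Theorem 3 does not assert that the bootstrap fails beyond the threshold.

## Supplementary Material

### S1. The Equivalent Kernel

Under (C1), $\mathbb S$ has a stable local basis (Davydov and Schumaker, 2002). Hence there is a linear projector $Q$ onto $\mathbb S$ such that, for every triangle $\tau$ and $f\in\mathcal W^{v,\infty}(\Omega)$,
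$$|f-Qf|_{k,\infty,\tau}\le C|\triangle|^{v-k}|f|_{v,\infty,\tau^*},\qquad 0\le k\le v\le d+1.\tag{S.1}$$
Here $\tau^*$ is the union of the triangles within $C|\triangle|$ of $\tau$; see Lai and Schumaker (2007, Chapters 5 and 11). The case $k=v$ follows from local boundedness of $Q$ by subtracting a Taylor polynomial and applying Markov's inequality.

The next proof combines exponential weights, as in Combes and Thomas (1973), with the superapproximation idea of Nitsche and Schatz (1974). Supremum-norm stability of unpenalized spline projections was studied by von Golitschek and Schumaker (2002) and Huang (2003).

**Lemma S1.** *Assume (C1)–(C3) and $c\le\delta_j\le C$. Then $\langle\cdot,\cdot\rangle$ is an inner product on $\mathbb S$, each $w_j$ belongs to $\mathbb S$, and:*

*(a) $|w_j(z)|\le Cm^{-1}e^{-c|z-z_j|/b}$, so that $\Lambda:=\sup_z\sum_j|w_j(z)|\le C$;*

*(b) $\sum_j\delta_jw_j(z)f(z_j)=f(z)$ for affine $f$, and $\sum_jw_j(z)^2\asymp1/m$;*

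*(c) $\|\beta\|_\infty\le C(|\triangle|^s+\lambda b^{-2})$.*

*Proof. Step 1: a local inequality.* If $b=|\triangle|$, call the triangles of $\triangle$ cells. Otherwise, obtain cells by uniformly refining a fixed triangulation of $\Omega$ until all diameters are at most $b$. In both cases the cells are shape regular, have diameter of order $b$, and contain $O(m)$ pixels. We claim that, for every cell $T$ and $g\in\mathbb S$,
$$b^2\|g\|_{\infty,T}^2+\sum_{k=0}^2b^{2k}\int_T|\nabla^kg|^2\le C\Big\{\frac1N\sum_{z_j\in T}g(z_j)^2+\lambda\int_T|\nabla^2g|^2\Big\}.\tag{S.2}$$

A polynomial of degree at most $d$ has at least half its maximal modulus on some disk of radius $cb$ in $T$. By (C3), that disk contains at least $cm$ pixels. With Markov's inequality, this proves (S.2) for polynomials, even without the penalty term, and settles the case $b=|\triangle|$.

In the other case $\lambda=b^4$. The scaled Sobolev and Poincaré inequalities give an affine $f$ for which the left side of (S.2), evaluated at $g-f$, is at most $Cb^4\int_T|\nabla^2g|^2$. Apply the polynomial case to $f$ and use $f(z_j)^2\le2g(z_j)^2+2\|g-f\|_{\infty,T}^2$. This proves (S.2), and hence positive definiteness. Symmetry gives $w_j=G_{z_j}/N\in\mathbb S$.

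*Step 2: weighted coercivity.* Fix $z$, a unit vector $y$ and $\theta\in(0,1]$. Put $\omega(x)=\exp\{\theta y^\top(x-z)/b\}$ and
$$I(g)=\frac1N\sum_j\delta_j\omega(z_j)g(z_j)^2+\lambda\int_\Omega\omega|\nabla^2g|^2.$$
The weight varies by a bounded factor over distances $O(b)$. Writing $\omega_T$ for its value at some point of $T$, we obtain from (S.2)
$$\sum_T\omega_Tb^2\|g\|_{\infty,T}^2+\sum_{k=0}^2b^{2k}\int_\Omega\omega|\nabla^kg|^2\le CI(g).\tag{S.3}$$
The product rule, $\lambda\le b^4$ and (S.3) give $|\langle g,\omega g\rangle-I(g)|\le C\theta I(g)$.

Let $F=\omega g-Q(\omega g)$. Since $Qg=g$, we also have $F=f_\tau-Qf_\tau$ with $f_\tau=(\omega-\omega_\tau)g$, for every $\tau\in\triangle$. By (S.1),
$$\|F\|_{\infty,\tau}\le C\theta\omega_\tau\|g\|_{\infty,\tau^*},\qquad |F|_{2,\infty,\tau}\le C\theta\omega_\tau\sum_{k=0}^2b^{k-2}|g|_{k,\infty,\tau^*}.$$
Equivalence of norms for polynomials gives $|\triangle|^2|g|_{k,\infty,\tau^*}^2\le C\int_{\tau^*}|\nabla^kg|^2$. Sum the pixel part of $\langle g,F\rangle$ over cells and the penalty part over triangles. Bounded overlap and (S.3) yield $|\langle g,F\rangle|\le C\theta I(g)$. For a small fixed $\theta$, therefore,
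$$I(g)\le2\langle g,Q(\omega g)\rangle .$$

*Step 3: decay.* For $g=G_z$, the right side equals $2Q(\omega G_z)(z)$. By (S.1) and (S.3), this is at most $Cb^{-1}I(G_z)^{1/2}$. Thus $I(G_z)\le Cb^{-2}$. Pointing $y$ from $z$ toward a cell $T$ gives
$$b^2\|G_z\|_{\infty,T}^2+b^4\int_T|\nabla^2G_z|^2\le Cb^{-2}e^{-\theta\,\mathrm{dist}(z,T)/b}.$$
This proves (a), and also $\int_\Omega|\nabla^2G_z|\le Cb^{-2}$.

Affine functions have zero Hessian, which gives the identity in (b). By (a) and $\sum_j\delta_jw_j(z)=1$, the $O(m)$ pixels within $Cb$ of $z$ have total absolute weight at least $c$. The Cauchy–Schwarz inequality gives the lower bound in (b), and (a) gives the upper bound.

Finally, with $f=\mu-Q\mu$,
$$\beta(z)=\sum_j\delta_jw_j(z)f(z_j)-f(z)-\lambda\int_\Omega\nabla^2G_z:\nabla^2Q\mu.$$
Now (S.1) proves (c). ∎

### S2. Increments of the Score

To include the bootstrap, let $\iota_i$ be independent weights, independent of the errors, with $0\le\iota_i\le A$, $\mathbb E\iota_i=1$ and $\mathbb E\iota_i^2\le2$. The original estimator has $\iota_i=A=1$. Define
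$$\Psi_j(t)=\frac1n\sum_i\iota_i\psi(e_{ij}-t),\qquad D_j(t)=\Psi_j(t)-\Psi_j(0)-\mathbb E\{\Psi_j(t)-\Psi_j(0)\},$$
and $\chi_p(a)=(p/n)^{1/2}a^\gamma+Ap/n$. These quantities involve one pixel at a time, so dependence within an image does not enter.

**Lemma S2.** *Under (C4) and (C6), for $p\ge2$, $a>0$ and fixed $\vartheta>0$:*

*(a) $\big\|\sup_{|t|\le a}|D_j(t)|\big\|_{(p)}\le C\chi_p(a)$;*

*(b) $V_j(a)=\sup_t|D_j(t)|/(1+t^2/a^2)$ satisfies $\|V_j(a)\|_{(p)}\le C\chi_p(a)$;*

*(c) $W_j=\sup_t\{|D_j(t)|-\vartheta|t|\}$ satisfies $\|W_j\|_{(p)}\le C_\vartheta Ap/n$.*

*If $\psi$ is Lipschitz, $\gamma=1$ and $\iota_i=1$, the term $Ap/n$ can be omitted in (a) and (b).*

*Proof.* On $[0,a]$, the function $f_i(t)=\iota_i\{\psi(e_{ij})-\psi(e_{ij}-t)\}$ increases from $0$ to $F_i=f_i(a)$. Put $|F|^2=\sum_iF_i^2$. Then
$$\sum_i\{f_i(t)-f_i(t')\}^2\le\Big|\sum_iF_if_i(t)-\sum_iF_if_i(t')\Big|,$$
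and $\sum_iF_if_i$ increases from $0$ to $|F|^2$. The vectors $(f_i(t))_i$ can therefore be covered by $1+x^{-2}$ Euclidean balls of radius $x|F|$.

Symmetrization and Dudley's inequality for Rademacher processes bound the $p$th moment norm of the supremum by $C\sqrt p\,\||F|\|_{(p)}/n$. Bernstein's inequality gives
$$\Big\|\sum_iF_i^2\Big\|_{(p/2)}\le C(na^{2\gamma}+A^2p).$$
The interval $[-a,0]$ is treated in the same way, which proves (a). In the Lipschitz case use $|F|\le C\sqrt n\,a$ instead. Part (b) follows from $V_j(a)\le\sum_{k\ge0}4^{1-k}\sup_{|t|\le2^ka}|D_j(t)|$.

For (c), note that (C6) also holds with exponent $1/2$. Put $p_k=2^kp$, $x_k=C_1Ap_k/n$ and $Z_k=\sup_{|t|\le x_k}|D_j(t)|$. For $C_1$ large, (a) gives $\|Z_k\|_{(p_k)}\le\vartheta x_k/4$. Consequently,
$$\|Z_k\mathbb I(Z_k>\vartheta x_k/2)\|_{(p)}\le\vartheta x_k2^{-2^k}.$$
Since $0\le W_j\le Z_0+\sum_{k\ge1}Z_k\mathbb I(Z_k>\vartheta x_k/2)$, summation proves (c). ∎

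### S3. Proofs of Theorems 1 and 2

Let $u$ be the error of a minimizer of the weighted criterion. Put
$$L=\sum_j\Psi_j(0)w_j,\qquad a_p=\sqrt p\,\sigma_n+Ap/n+\|\beta\|_\infty+\epsilon.$$
We allow $\epsilon>0$ only when $\iota_i=1$. The Lagrange nodes of the triangles form a set $\mathcal X$ of $O(M)$ points with
$$\|g\|_\infty\le C\max_{x\in\mathcal X}|g(x)|,\qquad g\in\mathbb S.\tag{S.4}$$

**Lemma S3.** *Assume (C1)–(C6) and $A\ell/n+\|\beta\|_\infty+\epsilon\le c$ for a small $c$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-cn/A}$ on which $\|u\|_\infty\le1/2$ and*
$$u=L+\beta+\sum_jR_jw_j.\tag{S.5}$$
*For $p\ge2$, $\sup_z\|u(z)\mathbb I_{\mathcal G}\|_{(p)}\le Ca_p$. If $\epsilon=0$, then*
$$\|R_j\mathbb I_{\mathcal G}\|_{(p)}\le C\{\chi_p(a_p)+a_p^2\},\tag{S.6}$$
*with the same omission from $\chi_p$ in the Lipschitz case. If also $\|\beta\|_\infty\le Cn^{-1/2}$ and $A^2p\le n$, then*
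$$\|R_j\mathbb I_{\mathcal G}\|_{(p)}\le CA(p/n)^{(1+\gamma)/2}.\tag{S.7}$$

*Proof.* Let $\phi_j(t)=n^{-1}\sum_i\iota_i\rho\{Y_{ij}-\mu(z_j)-t\}$. Without contamination, $-\partial\phi_j(t)=[\Psi_j(t+),\Psi_j(t-)]$. In general, by (C5), every $y\in-\partial\phi_j(t)$ has the form
$$y=\Psi_j(0)-\delta_jt+R,\qquad |R|\le\max_\pm|D_j(t\pm)|+Ct^2+C\epsilon_j.\tag{S.8}$$
Take $\vartheta=1/(8\Lambda)$ and a small fixed $\eta\le1/2$. Then
$$|R|\le|t|/(4\Lambda)+W_j+C\epsilon_j\qquad\text{for }|t|\le\eta.\tag{S.9}$$

At a minimizer $\widehat g=\mu+u$, there are $y_j\in-\partial\phi_j\{u(z_j)\}$ with
$$\frac1N\sum_jy_jg(z_j)=\lambda\int_\Omega\nabla^2\widehat g:\nabla^2g\qquad\text{for all }g\in\mathbb S.$$
Substituting (S.8) and $g=G_z$ gives (S.5).

Lemma S1(a) implies $\sum_j|w_j(z)|\epsilon_j\le C\epsilon$. Let $\mathcal G$ be the event
$$\|L\|_\infty+\|\beta\|_\infty+\sup_z\sum_j|w_j(z)|W_j+C\epsilon\le\eta/2.$$
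Bernstein's inequality gives $\|L(z)\|_{(p)}\le C\{\sqrt{p\Sigma_n(z)}+Ap/n\}$. Minkowski's inequality and Lemma S2(c) give $\|\sum_j|w_j(z)|W_j\|_{(p)}\le CAp/n$. Apply (S.4) to $L$ and to all splines $\sum_j\pm W_jw_j$. This reduces both suprema to maxima over $\mathcal X$. Markov's inequality with $p$ a small multiple of $n/A$, followed by a union bound, gives $\mathbb P(\mathcal G^c)\le Ce^{-cn/A}$.

We now localize all minimizers on $\mathcal G$. Continue $\phi_j$ outside $[-\eta,\eta]$ by quadratics with second derivative $\delta_j$, matching its values and inner one-sided slopes. The modified criterion is convex and coercive. Its remainders satisfy $|R|\le\eta/(4\Lambda)+W_j+C\epsilon_j$ for every $t$. By (S.5), each of its minimizers has $\|u\|_\infty\le3\eta/4$.

The two criteria agree on the open set $\{\|u\|_\infty<\eta\}$. By convexity they have the same minimizers in this set, and there is at least one. An original minimizer outside the set would be joined to one inside by a segment of minimizers. That segment would contain a point with $3\eta/4<\|u\|_\infty<\eta$, which is impossible.

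Hence (S.9) applies on $\mathcal G$. The finite number $\mathsf u_p=\sup_z\|u(z)\mathbb I_{\mathcal G}\|_{(p)}$ satisfies $\mathsf u_p\le Ca_p+\mathsf u_p/4$, by (S.5) and Minkowski's inequality. Thus $\mathsf u_p\le Ca_p$.

If $\epsilon=0$, then (S.8) and Hölder's inequality give
$$\|R_j\mathbb I_{\mathcal G}\|_{(p)}\le\|V_j(a_p)\|_{(2p)}(1+\mathsf u_{4p}^2/a_p^2)+C\mathsf u_{2p}^2.$$
This proves (S.6). Under the last conditions of the lemma, $a_p\le C(p/n)^{1/2}$, which gives (S.7). ∎

*Proof of Theorem 1.* The moment bound is Lemma S3 with $A=1$. Integrating its square for $p=2$ gives the $L_2$ bound. Since $u-\beta\in\mathbb S$ and $|\mathcal X|^{1/\ell}\le C$, (S.4) with $p=\ell$ gives the supremum bound. Finally apply (3.1). ∎

*Proof of Theorem 2.* Since $\Sigma_n\le C/n$, we have $\Delta\ge cn^{-1/2}$. We may therefore assume that $n$ is large, and $\mathbb P(\mathcal G^c)\le C\Delta$.

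The variable $L(z)$ is a sum of independent centered terms bounded by $C/n$. By the Berry–Esseen theorem, its standardized law is within $C/\{n\Sigma_n(z)^{1/2}\}\le C\Delta$ of $\Phi$.

Take $p=2\log(e/\Delta)$. By (S.7), the standardized remainder has $p$th moment norm at most $Cp\Delta$ on $\mathcal G$. On that event it exceeds $eCp\Delta$ in modulus with probability at most $e^{-p}\le\Delta$. The Lipschitz continuity of $\Phi$ proves the bound. The other assertions follow from $\Sigma_n(z)\ge c/(nm)$. ∎

### S4. Proof of Theorem 3

Here $\beta=0$, so Theorem 2 proves sufficiency. For necessity, pass to a subsequence along which $m\ge cn^\gamma$. Abbreviate $w_j=w_j(z)$.

**The case $\gamma=1$.** With probability $1-1/n$, let the errors in image $i$ be independent standard normal variables. With probability $1/n$, let them all equal one standard normal variable. Conditions (C5) and (C6) hold with $\delta_j=\delta$ constant. With $v_0=\mathbb E\psi(e_{ij})^2$,
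$$\mathbf K_i=v_0\{(1-1/n)\mathbf I+\mathbf 1\mathbf 1^\top/n\},$$
so (C7) holds.

Lemma S1(b) and $m\ge cn$ give $\Sigma_n(x)\asymp n^{-2}$ uniformly in $x$. Hence $a_2=O(1/n)$, and the Lipschitz form of (S.6) gives $\widehat\mu(z)=L(z)+O_p(n^{-3/2})$.

A coherent image contributes $\psi(e_{i1})/(n\delta)$ to $L(z)$. Each summand of $L(z)/\Sigma_n(z)^{1/2}$ therefore exceeds a fixed positive constant in modulus with probability at least $c/n$. Lindeberg's condition fails, while every summand has variance $1/n$. Feller's converse to the Lindeberg theorem rules out (3.2).

**The case $\gamma<1$.** Put $\varrho_n=n^{-(1+\gamma)/2}$. All errors will be uniform on $[-2,2]$. Then $\mathbb E\psi(e_{ij}+t)=t/2$ for $|t|\le1$, so (C5) holds with $\delta_j=1/2$. Splitting the integral at $|x|=2|t|$ shows that
$$\int_{\mathbb R}\{\psi(x+t)-\psi(x)\}^2dx\le C|t|^{2\gamma},\qquad|t|\le1.$$
Thus (C6) holds for these errors and, uniformly, for all their translates.

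*Step 1: a pattern whose smoothed value vanishes at $z$.* We construct a set $J$ of pixel indices and numbers $q_j\in[-1/2,1/2]$ that vanish on $J$. Writing $v(x)=\sum_jw_j(x)q_j$, they will satisfy
$$v(z)=0,\quad\|v\|_\infty\le1,\quad|J|\ge cm,\quad w_j\ge c/m\ \text{ and }\ v(z_j)\ge c\ \text{ for }j\in J.\tag{S.10}$$

By Lemma S1(a) and $\sum_jw_j=2$, there are constants $c_1,K_0$ such that at least $c_1m$ pixels within $K_0b$ of $z$ have $w_j\ge c_1/m$. For small $c_2$ and large $m$, at most $c_1m/2$ of these lie within $c_2b$ of the vertical line through $z$. Hence, for one of the two horizontal unit vectors $y$, at least $c_1m/4$ of them satisfy $y^\top(z_j-z)\ge c_2b$. For a large constant $K$, let $J$ consist of $\lfloor m/K^2\rfloor$ of these pixels.

Let $g(x)=y^\top(x-z)/(Kb)$, and let $\widetilde g$ be $g$ truncated to $[-1,1]$. By Lemma S1(a) and (b), uniformly for $|x-z|\le K_0b$,
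$$\sum_{j\notin J}w_j(x)\widetilde g(z_j)=2g(x)+O(K^{-2}),\qquad\sum_{j\notin J}w_j(x)=2+O(K^{-2}).$$
Indeed, truncation contributes $O(e^{-cK})$, and deleting $J$ contributes $O(|J|/m)$.

For $j\notin J$, set $q_j=c_3\{\widetilde g(z_j)-g_0\}$, where $g_0=O(K^{-2})$ is chosen so that $v(z)=0$. Then $v(z_j)\ge c_3\{2c_2/K-O(K^{-2})\}$ on $J$. Taking $K$ large and then $c_3$ small proves (S.10).

*Step 2: the error law.* Let $\zeta_1,\dots,\zeta_n$ be independent fair signs. Given $\zeta=(\zeta_i)$, let $S_{ij}$ be independent signs with means $\zeta_iq_j$. Independently of all signs, take independent variables $U_i$ and $U_{ij}$, $j\notin J$, uniform on $[0,2]$. Set $U_{ij}=U_i$ for $j\in J$, and
$$e_{ij}=S_{ij}U_{ij}.$$
The images are independent and identically distributed, with the required marginals. Conditioning on $\zeta_i$ and the magnitudes gives $\mathbf K_i\succeq\frac34\mathbb E\psi(U_i)^2\,\mathbf I$, so (C7) holds.

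Let $\bar\psi=\mathbb E\psi(U_i)\in[1/2,1]$ and $\bar\zeta=n^{-1}\sum_i\zeta_i$. Given $\zeta$, the variables $\psi(e_{ij})-\bar\psi\zeta_iq_j$ are centered and uncorrelated; for pairs in $J$ this uses $q_j=0$. Therefore
$$\|L(x)-\bar\psi\bar\zeta v(x)\|_{(2)}\le C(nm)^{-1/2}\le C\varrho_n.$$
In particular, $\Sigma_n(z)\le C\varrho_n^2$. With $t_j=\bar\psi\bar\zeta v(z_j)$, (S.5) and (S.7) give
$$\|\{u(z_j)-t_j\}\mathbb I_{\mathcal G}\|_{(2)}\le C\varrho_n\le Cn^{-3/4}.\tag{S.11}$$

*Step 3: the second-order term.* Put $H=\sum_jw_jD_j(t_j)$. We claim that
$$\widehat\mu(z)=L(z)+H+o_p(\varrho_n),\qquad\|L(z)+H\|_{(4)}\le C\varrho_n.\tag{S.12}$$
Lemma S2(b) with $a=n^{-1/2}$, Hölder's inequality and $\|t_j\|_{(16)}\le Cn^{-1/2}$ give $\|D_j(t_j)\|_{(4)}\le C\varrho_n$. With Bernstein's inequality for $L(z)$, this proves the moment bound.

The expected score is exactly linear on $[-1,1]$. On $\mathcal G$, therefore, $R_j$ lies between the one-sided limits of $D_j$ at $u(z_j)$. Apply Lemma S2(a), with $p=\log n$, to translates of the errors on a grid of spacing $n^{-2/3}$. This gives
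$$\mathbb E\sup_{|t|\le1,\ |t-t'|\le2n^{-2/3}}|D_j(t)-D_j(t')|\le C\Big\{\Big(\frac{\log n}n\Big)^{1/2}n^{-2\gamma/3}+\frac{\log n}n\Big\}=o(\varrho_n).$$

By (S.11), the event $\mathcal G\cap\{|u(z_j)-t_j|>n^{-2/3}\}$ has probability $O(n^{-1/6})$. By the Cauchy–Schwarz inequality, its contribution to $\mathbb E|R_j-D_j(t_j)|\mathbb I_{\mathcal G}$ is $o(\varrho_n)$. The whole expectation is thus $o(\varrho_n)$, uniformly in $j$. Summing against $|w_j|$ proves (S.12).

*Step 4: excess variance.* Let $f_{ij}=\psi(e_{ij}-t_j)-\psi(e_{ij})$. The conditional density of $e_{ij}$ given $\zeta$ is bounded, and $\int|\psi(x-t)-\psi(x)|\,dx=2|t|$. Hence $\mathbb E(|f_{ij}|\mid\zeta)\le C|\bar\zeta|$.

For $j\ne k$, $\operatorname{Cov}\{\psi(e_{ij}),f_{ik}\mid\zeta\}=0$. If both indices lie in $J$, this holds because $S_{ij}$ is an independent fair sign. Otherwise the two variables are conditionally independent. Since $\mathbb E\{L(z)\mid\zeta\}=0$,
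$$|\mathbb E\{L(z)H\}|\le\frac Cn\,\mathbb E|\bar\zeta|\sum_jw_j^2\le\frac{C}{n^{3/2}m}=o(\varrho_n^2).$$

Put $H_i=\sum_{j\in J}w_jf_{ij}$. By (S.10) and monotonicity of $\psi$, all its terms have the same sign. For a small $c$, the event $\{U_i\le c|\bar\zeta|\}$ implies $U_i\le|t_j|/2$ for all $j\in J$. On this event,
$$|H_i|\ge c|\bar\zeta|^{\gamma-1/2}\sum_{j\in J}w_j\,\mathbb I\{S_{ij}=\operatorname{sign}\bar\zeta\}.$$
The event has conditional probability of order $|\bar\zeta|$. When $\bar\zeta\ne0$, the last sum is conditionally independent of $U_i$ and has conditional mean at least $c$. Thus $\mathbb E(H_i^2\mid\zeta)\ge c|\bar\zeta|^{2\gamma}$, while $|\mathbb E(H_i\mid\zeta)|\le C|\bar\zeta|$.

Given $\zeta$, the $H_i$ are independent of each other and of the terms outside $J$. Khintchine's inequality and $\gamma<1$ now give, for large $n$,
$$\mathbb EH^2\ge\mathbb E\operatorname{Var}(H\mid\zeta)\ge n^{-1}\big(c\,\mathbb E|\bar\zeta|^{2\gamma}-C/n\big)\ge c\varrho_n^2.$$
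It follows that
$$\mathbb E\{L(z)+H\}^2\ge\Sigma_n(z)+c\varrho_n^2.\tag{S.13}$$

Pass to a further subsequence with $\Sigma_n(z)/\varrho_n^2\to\varsigma^2\in[0,\infty)$. If (3.2) held, (S.12) would give $\{L(z)+H\}/\varrho_n\xrightarrow{d}N(0,\varsigma^2)$. The fourth moments are bounded, so the second moments would converge to $\varsigma^2$. This contradicts (S.13). ∎

### S5. Proof of Theorem 4

We use three published facts about maxima of absolute coordinates in $\mathbb R^q$, $q\ge2$.

(i) Consider $n$ independent centered vectors with entries bounded by $B\ge1$ and with average coordinate variances in $[1/2,2]$. The maximum for their sum divided by $\sqrt n$ is within Kolmogorov distance $C\{B^2\log^5(qn)/n\}^{1/4}$ of its Gaussian analogue (Chernozhukov et al., 2022, Theorem 2.1).

(ii) Consider two centered Gaussian vectors, one with unit variances, whose covariances differ entrywise by $o(\log^{-2}q)$. The Kolmogorov distance between their maxima tends to zero (Chernozhukov, Chetverikov and Kato, 2015, Theorem 2).

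(iii) The maximum for a centered Gaussian vector with unit variances lies in any interval of length $t$ with probability at most $Ct\sqrt{\log q}$ (Theorem 3 of the same paper).

Since $\nu\le C$, the assumptions imply $\bar\ell^{\,7}=o(n)$, $\|\beta\|_\infty=o(n^{-1/2})$, and eventually $\nu\ge1/n$. Define
$$X_i(z)=\{n\Sigma_n(z)\}^{-1/2}\sum_jw_j(z)\psi(e_{ij}).$$
Then $|X_i|\le B:=C\nu^{-1/2}$ and $n^{-1}\sum_i\mathbb EX_i(z)^2=1$.

*Step 1: linearization.* Put $A=1+2\log n$, and replace $\iota_i$ by $A$ whenever $\iota_i>A-1$. The probability that any weight changes is at most $1/n$. By the memoryless property, the new weights have mean one and variance $1-n^{-2}$.

Apply (S.4) and (S.7), with $p=\bar\ell$, to both estimators. After division by $\Sigma_n^{1/2}$, the remainders are uniformly $O_p\{\bar\ell^{\,2}(n^\gamma\nu)^{-1/2}\}$. Uniformly in $z$, under the joint law of data and weights,
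$$\frac{\widehat\mu-\mu}{\Sigma_n^{1/2}}=\frac1{\sqrt n}\sum_iX_i+o_p(\bar\ell^{-1/2}),\qquad\frac{\widehat\mu^*-\widehat\mu}{\Sigma_n^{1/2}}=\frac1{\sqrt n}\sum_i(\iota_i-1)X_i+o_p(\bar\ell^{-1/2}).$$
Lemma S3 with the same $p$ also gives $\|\widehat\mu-\mu\|_\infty\le a:=C(\bar\ell/n)^{1/2}$ with probability tending to one.

*Step 2: discretization.* Every spline $\sum_j\pm w_j$ is bounded by $\Lambda$. Markov's inequality and the Lipschitz property of $\Omega$ give
$$\sum_j|w_j(z)-w_j(x)|\le C|z-x|/|\triangle|.$$
Take a net $\mathcal N\subset\Omega$ of spacing $|\triangle|n^{-3}$, so that $\log|\mathcal N|\le C\bar\ell$. Moving to the nearest net point changes both the numerator and the denominator of $X_i$ by $O(n^{-3})$. It therefore changes $X_i$ by $O(n^{-2})$. Bernstein's inequality gives
$$\max_{x,x'\in\mathcal N}\Big|\frac1n\sum_i\big[X_i(x)X_i(x')-\mathbb E\{X_i(x)X_i(x')\}\big]\Big|=O_p\big\{B(\bar\ell/n)^{1/2}+B^2\bar\ell/n\big\}=o_p(\bar\ell^{-2}).\tag{S.14}$$

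*Step 3: variance estimation.* With probability tending to one, Lemma S1 also applies to the $\widehat\delta_j$. Subtracting the two reproducing identities gives
$$\widehat w_j(z)-w_j(z)=\sum_k(\delta_k-\widehat\delta_k)\widehat w_k(z)w_j(z_k).$$
Hence $\sup_z\sum_j|\widehat w_j(z)-w_j(z)|=O_p(\varepsilon_n)$.

On the event from Step 1, $|\psi(\widehat e_{ij})-\psi(e_{ij})|\le\psi(e_{ij}+a)-\psi(e_{ij}-a)$. Condition (C6) and Bernstein's inequality give
$$\max_j\frac1n\sum_i\{\psi(\widehat e_{ij})-\psi(e_{ij})\}^2=O_p(a^{2\gamma}+\bar\ell/n)=O_p(\varepsilon_n^2).$$
By Minkowski's inequality, $(\widehat\Sigma_n/\Sigma_n)^{1/2}$ differs uniformly from $(n^{-1}\sum_iX_i^2)^{1/2}$ by $O_p(\varepsilon_n\nu^{-1/2})$. Together with Step 2, this yields $\|\widehat\Sigma_n/\Sigma_n-1\|_\infty=o_p(\bar\ell^{-2})$.

*Step 4: coverage.* Let $F_n$ be the distribution function of the Gaussian analogue of $\max_{\mathcal N}|n^{-1/2}\sum_iX_i|$. By (i), this maximum is within Kolmogorov distance $o(1)$ of $F_n$.

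Conditionally on the data, (i) applies to $(\iota_i-1)X_i$, because $A^2B^2\bar\ell^{\,5}/n\to0$. By (ii) and (S.14), the conditional law of the corresponding maximum is within $o_p(1)$ of $F_n$.

Both maxima are $O_p(\bar\ell^{1/2})$. By Steps 1–3, they differ from the respective studentized suprema by $o_p(\bar\ell^{-1/2})$. Markov's inequality transfers this bound to the conditional law, and (iii) shows that such errors do not affect either approximation. Since $F_n$ is continuous, $F_n\{\widehat c_n(\alpha)\}\to1-\alpha$ in probability. Bracketing $\widehat c_n(\alpha)$ between nearby quantiles of $F_n$ proves the coverage statement.

*Step 5: the slope estimators.* Step 1 does not use $\widehat\delta_j$, and $a\le C\varepsilon_n$. For (4.1), condition (C5) and Lemma S2(a) with $A=1$ and $p=\bar\ell$ give
$$\max_j|\widehat\delta_j-\delta_j|=O_p\{\varepsilon_n+\chi_{\bar\ell}(\varepsilon_n)/\varepsilon_n\}=O_p(\varepsilon_n).$$
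The last equality uses $1-\gamma(1-\gamma)\ge\gamma$ and $2-\gamma\ge\gamma$.

For the Huber loss with bounded densities, $\delta_j=\mathbb P(|e_{ij}|\le k)$. On the event from Step 1, the residual frequency lies between the empirical frequencies of $\{|e_{ij}|\le k-a\}$ and $\{|e_{ij}|\le k+a\}$. Hoeffding's inequality and a union bound give a uniform error $O_p\{(\bar\ell/n)^{1/2}\}=O_p(\varepsilon_n)$. ∎

## References

Bahadur, R. R. (1966), "A note on quantiles in large samples," *The Annals of Mathematical Statistics*, 37, 577–580.

Berger, M., Hermann, P., and Holzmann, H. (2023), "From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis," arXiv:2306.04550.

Cai, T. T. and Yuan, M. (2011), "Optimal estimation of the mean function based on discretely sampled functional data: phase transition," *The Annals of Statistics*, 39, 2330–2355.

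Cattaneo, M. D., Feng, Y., and Shigida, B. (2024), "Uniform estimation and inference for nonparametric partitioning-based M-estimators," arXiv:2409.05715.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015), "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probability Theory and Related Fields*, 162, 47–70.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022), "Improved central limit theorem and bootstrap approximations in high dimensions," *The Annals of Statistics*, 50, 2562–2586.

Chiang, H. D. and Wu, W. B. (2026), "Bias correction and inference for panel quantile regression," arXiv:2610.36443.

Combes, J. M. and Thomas, L. (1973), "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Communications in Mathematical Physics*, 34, 251–270.

Davydov, O. and Schumaker, L. L. (2002), "On stable local bases for bivariate polynomial spline spaces," *Constructive Approximation*, 18, 87–116.

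Huang, J. Z. (2003), "Local asymptotics for polynomial spline regression," *The Annals of Statistics*, 31, 1600–1635.

Kalogridis, I. (2025), "Penalized spline M-estimators for discretely sampled functional data: existence and asymptotics," arXiv:2508.12000.

Kalogridis, I., Nagy, S., and Cavazzutti, M. (2026), "Robust multidimensional location estimation from discretely sampled functional data," arXiv:2611.36467.

Kalogridis, I. and Van Aelst, S. (2023), "Robust optimal estimation of location from discretely sampled functional data," *Scandinavian Journal of Statistics*, 50, 411–451.

Kiefer, J. (1967), "On Bahadur's representation of sample quantiles," *The Annals of Mathematical Statistics*, 38, 1323–1342.

Lai, M.-J. and Schumaker, L. L. (2007), *Spline Functions on Triangulations*, Cambridge: Cambridge University Press.

Liu, Y., Li, M., and Morris, J. S. (2020), "On function-on-scalar quantile regression," arXiv:2002.03355.

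Long, Y., Cao, G., Kepplinger, D., and Wang, L. (2025), "Robust mean signal estimation and inference for imaging data," *Statistica Sinica*, accepted, doi:10.5705/ss.202024.0402.

Nitsche, J. A. and Schatz, A. H. (1974), "Interior estimates for Ritz–Galerkin methods," *Mathematics of Computation*, 28, 937–958.

von Golitschek, M. and Schumaker, L. L. (2002), "Bounds on projections onto bivariate polynomial spline spaces with stable local bases," *Constructive Approximation*, 18, 241–254.

Wang, Y., Wang, G., Wang, L., and Ogden, R. T. (2020), "Simultaneous confidence corridors for mean functions in functional data analysis of imaging data," *Biometrics*, 76, 427–437.
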